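# Stochastic DCA without Majorization: the Sharp Order of the Proximal Parameter and its Application to Group Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the stochastic DCA of Le Thi, Le, Phan and Tran (2017), which minimizes an average of $n$ smooth functions plus a DC (Difference of Convex functions) regularizer by refreshing $b$ components per iteration. Its almost sure convergence theorem requires the proximal parameter $\rho$ to exceed the Lipschitz constant $L$ of the gradients. We determine, up to absolute constants, how small $\rho$ may be. If the linearized components have curvature at least $-\mu$, where $0\le\mu\le L$, the critical order is
$$\max\{Lb/n,\ (L\mu^2/n)^{1/3}\}.$$
Above this order, the unchanged algorithm keeps all its convergence properties, for every batch size. Below it, the objective values can tend to $+\infty$ with probability arbitrarily close to one. Without the curvature assumption, $\rho>\frac L2(1+\sqrt{1-b/n})$ suffices and $\rho\le L/2$ does not. We apply the result to group sparse multiclass logistic regression.

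## 1. Introduction

The problem studied here is
$$\min_{x\in\mathbb R^m}\Big\{F(x)=\frac1n\sum_{i=1}^n f_i(x)+g(x)-h(x)\Big\},\tag{1}$$
where each $f_i$ has an $L$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, $h$ is finite and convex, and $F_*=\inf F>-\infty$. In group variable selection, $f_i$ is the loss on one sample and $g-h$ approximates a multiple of the $\ell_{2,0}$-norm.

For large $n$, Le Thi et al. (2017) proposed a stochastic DC algorithm (SDCA). It stores a model of each component, made of a linearization and a quadratic term of weight $\rho$, and it renews $b$ random models per iteration. Their Theorem 1 states that, for $\rho>L$, almost surely the objective values converge, the steps are square summable and all limit points are critical.

The condition $\rho>L$ makes each model an upper bound, and it is costly. When $g=h=0$, the mean step of SDCA is $-\frac{b}{n\rho}\nabla F$. Hence the step sizes of a whole pass over the data add up to less than $1/L$, the size of one ordinary gradient step.

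Later analyses of the non-smooth non-convex case keep the majorization. Le Thi et al. (2020) extended the theorem to sums of DC functions. For $h=0$, SDCA is the proximal form of Finito/MISO (Defazio et al., 2014; Mairal, 2015). Latafat et al. (2022a; 2022b) treated this method with non-convex regularizers, general sampling and Bregman distances, under a condition that reads $\rho>L$ in our setting.

Smaller parameters are known in special cases. Lin et al. (2015) used lower models for strongly convex composite problems. For $g=h=0$, Qian et al. (2019) allowed $\rho$ of order $Lb/n$ for convex $f_i$, and of order $L\max\{b/n,n^{-1/3}\}$ for non-convex $f_i$. Their work is the closest to ours.

Another line of work changes the algorithm. It includes DCA-SVRG and DCA-SAGA (Le Thi et al., 2022), DCA-PAGE (Nguyen et al., 2025) and Natasha (Allen-Zhu, 2017). The complexity of the last method contains the factor $n^{2/3}(L\mu^2)^{1/3}$ for components with curvature in $[-\mu,L]$. These results do not say when SDCA converges, and we do not claim to improve their oracle complexities.

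**Paper's contribution:** We measure non-convexity by a number $\mu\in[0,L]$ such that
$$f_i-h+\tfrac\mu2\|\cdot\|^2\ \text{ is convex for all } i,\tag{2}$$
and we set
$$\rho_*=\max\Big\{\frac{Lb}{n},\Big(\frac{L\mu^2}{n}\Big)^{1/3}\Big\}.\tag{3}$$
Condition (2) can be met whenever $\nabla h$ is Lipschitz, after enlarging $L$ if necessary.

Theorem 1 proves all the conclusions of Le Thi et al. (2017) for $\rho\ge640\rho_*$, with any convex $g$ and any $b$. It also gives a non-asymptotic bound, and it enlarges their range of $\rho$ when (2) is not assumed. The two orders of Qian et al. (2019) correspond to the endpoints $\mu=0$ and $\mu=L$ of the smooth case. Theorem 2 shows that the order $\rho_*$ is optimal for all $n,b,L,\mu$. To our knowledge, the sufficient condition is new for composite non-convex problems and for intermediate $\mu$. The necessity of the cube-root term appears to be new even for smooth MISO.

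Section 2 contains the theorems and their proofs. Section 3 treats multiclass logistic regression, and Section 4 concludes.

## 2. Stochastic DCA without majorization

### 2.1. Outline of DC programming and basic tools

A DC program minimizes $G-H$ with $G$ and $H$ convex. At each iteration, DCA (Pham Dinh & Le Thi, 1997) takes $v\in\partial H(x)$ and moves to a minimizer of $G-\langle v,\cdot\rangle$.

We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$. For (1), put $\varphi_i=f_i-h$, $\varphi=\operatorname{avg}_i\varphi_i$ and
$$G=g+\tfrac\rho2\|\cdot\|^2,\qquad H=\tfrac\rho2\|\cdot\|^2-\varphi .$$
For $\rho<L$ the function $H$ need not be convex, but the subproblems remain strongly convex. A point $x$ is *critical* if $(\operatorname{avg}_i\nabla f_i(x)+\partial g(x))\cap\partial h(x)\neq\emptyset$.

Let $G^*$ be the conjugate of $G$, and define
$$P(v)=\arg\min_z\{G(z)-\langle v,z\rangle\},\qquad D(z,v)=G(z)+G^*(v)-\langle v,z\rangle .$$
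As $G$ is $\rho$-strongly convex, $P=\nabla G^*$ is $1/\rho$-Lipschitz, and
$$D(P(v),v)=0,\qquad D(z,v)\ge\tfrac\rho2\|z-P(v)\|^2,\tag{4}$$
$$D(z,v')\le D(z,v)+\langle v'-v,P(v)-z\rangle+\tfrac1{2\rho}\|v'-v\|^2.\tag{5}$$

We use two classical results of probability.

(i) If $V_l,Y_l\ge0$ are adapted and integrable, and $\mathbb E[V_{l+1}|\mathcal F_l]\le V_l-Y_l$, then $V_l$ converges almost surely and $\sum_{l\ge1}\mathbb EY_l\le\mathbb EV_1$ (Robbins & Siegmund, 1971).

(ii) If $\xi_l$ are martingale differences with $\sup_l\mathbb E|\xi_l|^{1+\nu}<\infty$ for some $\nu\in(0,1]$, then $\frac1l\sum_{k\le l}\xi_k\to0$ almost surely (Hall & Heyde, 1980, Theorem 2.18).

### 2.2. Stochastic DCA for the problem (1)

Algorithm 1 is the method of Le Thi et al. (2017), with any $\rho>0$ allowed.

> **Algorithm 1** SDCA for the problem (1)
>
> **Initialization:** Take $x^0\in\operatorname{dom}g$, $\rho>0$ and $s_0=\{1,\dots,n\}$.
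>
> **For** $l=0,1,\dots$
>
> 1. Select $y^l\in\partial h(x^l)$ as a function of the past. If $l\ge1$, draw $s_l$ uniformly among the subsets of size $b$, independently of the past.
> 2. Set $(x_i^l,y_i^l)=(x^l,y^l)$ for $i\in s_l$, and $(x_i^l,y_i^l)=(x_i^{l-1},y_i^{l-1})$ otherwise.
> 3. With $v_i^l=\rho x_i^l-\nabla f_i(x_i^l)+y_i^l$ and $v^l=\operatorname{avg}_iv_i^l$, set $x^{l+1}=P(v^l)$.

Under (2), we put $\sigma=\rho+\mu$ and measure stationarity by
$$\Gamma(x)=F(x)-\min_z\{F(z)+\sigma\|z-x\|^2\}.$$
The function being minimized is $\sigma$-strongly convex. Its minimizer therefore lies within $\sqrt{2\Gamma(x)/\sigma}$ of $x$, and $F$ has a subgradient of norm at most $\sqrt{8\sigma\Gamma(x)}$ there.

**Theorem 1.** *Assume one of the following conditions:*

*(I) $\rho>\frac L2\big(1+\sqrt{1-b/n}\big)$;*

*(II) condition (2) holds, $\ 8Lb/n\le\rho\le L\ $ and $\ n\rho^3\ge160L(\rho+\mu)^2$.*

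*Then, with probability one,*

*a) $\{F(x^l)\}$ has a finite limit;*

*b) $\sum_{l\ge1}\|x^l-x^{l-1}\|^2<\infty$;*

*c) all limit points of $\{x^l\}$ are critical.*

*d) Under (II), we also have*
$$\sum_{l\ge1}\mathbb E\,\Gamma(x^l)\le\frac{80\,n\sigma}{b\rho}\Big[F(x^0)-F_*+\frac{3\sigma}\rho D(x^0,v^0)\Big].$$

*In particular, under (2), statements a)–c) hold for every $\rho\ge640\rho_*$.*

The proof under (II) follows an auxiliary average $u^l$, which the algorithm never computes. It plays the role of the proximal point in Davis & Drusvyatskiy (2019) and of the moving center in Allen-Zhu (2017). We absorb the sampling variance through the *increase* of the model's minimum, an idea taken from the strongly convex analyses of Mairal (2015) and Lin et al. (2015). A Bregman distance containing the regularizer, such as $D$, was used for dual averaging by Flammarion & Bach (2017). The point $x^\circ$ below is a damped DCA step, as studied by Niu (2026).

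*Proof.* Let $p=b/n$ and $\mathcal F_l=\sigma(s_0,\dots,s_{l-1})$, and write $\mathbb E_l=\mathbb E[\cdot|\mathcal F_l]$. At each iteration all variables take finitely many values, so they are integrable.

Fix $l\ge1$. Symbols without an iteration index denote the state before $s_l$ is drawn: $x=x^l$, $x_i=x_i^{l-1}$, $v=v^{l-1}$, and so on. A superscript $+$ denotes the same quantity one iteration later. Define
$$e_i=\rho x-\nabla f_i(x)+y^l-v_i,\qquad Q=\operatorname{avg}_i\|e_i\|^2,\qquad S=\operatorname{avg}_i\|x-x_i\|^2.$$
Then $v^+=v+\frac1n\sum_{i\in s_l}e_i$ has conditional mean $v^\circ=v+p\operatorname{avg}_ie_i$. The Cauchy–Schwarz inequality and the variance formula for sampling without replacement give
$$\|v^+-v\|^2\le Q,\qquad\mathbb E_l\|v^+-v\|^2\le p^2Q,\qquad\mathbb E_l\|v^+-v^\circ\|^2\le\frac pnQ.\tag{6}$$

The stored model is
$$T(z)=g(z)+\operatorname{avg}_i\big[\varphi_i(x_i)+\langle\nabla f_i(x_i)-y_i,z-x_i\rangle+\tfrac\rho2\|z-x_i\|^2\big].$$
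It differs from $G-\langle v,\cdot\rangle$ by a constant. Hence $T=M+D(\cdot,v)$, where $M=T(x)=\min T$. Put
$$\delta_i=\varphi_i(x)-\varphi_i(x_i)-\langle\nabla f_i(x_i)-y_i,x-x_i\rangle .$$
Smoothness of $f_i$ and convexity of $h$ give $\delta_i\le\frac L2\|x-x_i\|^2$. We have $F(x)-M=\operatorname{avg}_i\delta_i-\frac\rho2S$. Evaluating $T^+$ at $x$ gives
$$M^+=M+\frac1n\sum_{i\in s_l}\big[\delta_i-\tfrac\rho2\|x-x_i\|^2\big]-D(x,v^+),\tag{7}$$
and so
$$\mathbb E_lM^+=M+p\,(F(x)-M)-\mathbb E_lD(x,v^+).\tag{8}$$

**a) under (I).** Let $r=\sqrt{1-p}$ and $B'=M-F(x)+\frac{L-\rho}2S\ge0$. Recall Young's inequality
$$\|a+a'\|^2\le\frac{\|a\|^2}t+\frac{\|a'\|^2}{1-t},\qquad 0<t<1.\tag{9}$$
Since $\mathbb E_l\operatorname{avg}_i\|x-x_i^+\|^2=r^2S$, the choice $t=r$ gives
$$\mathbb E_lS^+\le rS+\frac{\mathbb E_l\|x^+-x\|^2}{1-r}.$$
This inequality also holds for $r=0$. Define
$$V=M-F_*+\tfrac{\rho(1-r)}2S=F(x)-F_*+B'+\tfrac{(2-r)\rho-L}2S.$$
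We have $V\ge0$, because $\rho>L(1+r)/2$ and $(2-r)(1+r)\ge2$. By (8) and $D(x,v^+)\ge\frac\rho2\|x^+-x\|^2$,
$$\mathbb E_lV^+\le V-pB'-\tfrac{1-r}2\big(2\rho-(1+r)L\big)S.$$
By (i), almost surely $V_l$ converges and $\sum_l(B'_l+S_l)<\infty$. The second expression for $V$ then shows that $F(x^l)$ converges.

**a) under (II).** The finite convex functions $h$ and $\psi_i=\varphi_i+\frac\mu2\|\cdot\|^2$ have a differentiable sum, so both are differentiable. Moreover $\frac{L+\mu}2\|\cdot\|^2-\psi_i$ is convex. The standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) gives
$$\|\nabla\psi_i(x)-\nabla\psi_i(x_i)\|^2\le2(L+\mu)\big(\delta_i+\tfrac\mu2\|x-x_i\|^2\big).$$
Set
$$B=\operatorname{avg}_i\big(\delta_i+\tfrac\mu2\|x-x_i\|^2\big)=F(x)-M+\tfrac\sigma2S\ge0.$$
Since $e_i=\sigma(x-x_i)-(\nabla\psi_i(x)-\nabla\psi_i(x_i))$ and $\nabla\psi_i$ is monotone,
$$Q\le\sigma^2S+4LB.\tag{10}$$
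By (4)–(6), $\mathbb E_lD(x,v^+)\le p^2Q/(2\rho)$. Condition (II) gives $\sigma\le2L$ and $pL\le\rho/8$. Thus (8) and (10) yield
$$\mathbb E_lM^+\ge M+\tfrac34pB-\tfrac58p\sigma S.\tag{11}$$

We next construct a quantity whose decrease controls $S$. Let
$$\Lambda=\frac{2\sigma}\rho,\qquad\tau=\frac{\Lambda p}{1+\Lambda p},\qquad x^\circ=P(v^\circ),$$
and define the auxiliary sequence by
$$u^1=x^0,\qquad u^+=(1-\tau)u+\tau x^\circ .$$
Both $u$ and $u^+$ lie in $\operatorname{dom}g$ and are $\mathcal F_l$-measurable. We have $(1-\tau)\Lambda p=\tau$. Also $\tau\ge p$, because $\Lambda\ge2$ and $\Lambda p\le\frac12$.

The fully refreshed model $T_x(z)=g(z)+\varphi(x)+\langle\nabla\varphi(x),z-x\rangle+\frac\rho2\|z-x\|^2$ satisfies
$$F(z)+\tfrac{\rho-L}2\|z-x\|^2\le T_x(z)\le F(z)+\tfrac\sigma2\|z-x\|^2.$$
The function $(1-p)T+pT_x$ differs from $D(\cdot,v^\circ)$ by a constant. Using (4), we obtain
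$$\begin{aligned}D(u,v^\circ)&=(1-p)[D(u,v)-D(x^\circ,v)]+p[T_x(u)-T_x(x^\circ)]\\&\le D(u,v)+p[F(u)-F(x^\circ)]+\tfrac{p\mu}2\|u-x\|^2-\tfrac{\rho-pL}2\|x^\circ-x\|^2.\end{aligned}$$
The last term is non-positive and can be dropped. The function $F+\Lambda D(\cdot,v^\circ)$ is strongly convex with modulus $\Lambda\rho-\mu\ge\sigma$. Therefore
$$\begin{aligned}F(u^+)+\Lambda D(u^+,v^\circ)&\le(1-\tau)[F(u)+\Lambda D(u,v^\circ)]+\tau F(x^\circ)-\tfrac\sigma2\tau(1-\tau)\|u-x^\circ\|^2\\&\le F(u)+(1-\tau)\Lambda D(u,v)+\tfrac{\tau\mu}2\|u-x\|^2-\tfrac\rho{4p}\|u^+-u\|^2\\&\le F(u)+\Lambda D(u,v)-\tfrac{p\rho}2\|u-x\|^2-\tfrac\rho{4p}\|u^+-u\|^2.\end{aligned}\tag{12}$$
The last line uses $\Lambda D(u,v)\ge\sigma\|u-x\|^2$ and $\tau\ge p$. Because $u^+$ is known before $s_l$ is drawn, (5) and (6) give
$$\mathbb E_lD(u^+,v^+)\le D(u^+,v^\circ)+\frac{pQ}{2n\rho}.\tag{13}$$

Let $U=\operatorname{avg}_i\|u-x_i\|^2$. By (9) with $t=1-p/2$,
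$$\begin{aligned}\mathbb E_lU^+&=(1-p)\operatorname{avg}_i\|u^+-x_i\|^2+p\|u^+-x\|^2\\&\le(1-\tfrac p2)U+2p\|u-x\|^2+\tfrac2p\|u^+-u\|^2.\end{aligned}\tag{14}$$
By (9) with $t=4/5$, we have $S\le\frac54U+5\|u-x\|^2$. Put $A=F(u)+\Lambda D(u,v)+\frac\rho8U$. Combining (12)–(14),
$$\mathbb E_lA^+\le A-p\rho\Big(\frac U{16}+\frac{\|u-x\|^2}4\Big)+\frac{p\sigma Q}{n\rho^2}\le A-\frac{p\rho}{20}S+\frac{p\sigma Q}{n\rho^2}.\tag{15}$$
From (10), $\sigma\le2L$ and $160L\sigma^2\le n\rho^3$, it follows that
$$\frac{\sigma Q}{n\rho^2}\le\frac\rho{80}S+\frac\rho{40\sigma}B.\tag{16}$$

Now take $\theta=\rho/(20\sigma)$ and $V=A-\theta M-(1-\theta)F_*$. By (2),
$$M\le T(z)\le F(z)+\tfrac\sigma2\operatorname{avg}_i\|z-x_i\|^2\quad\text{for all }z.\tag{17}$$
The choice $z=u$ shows that $V\ge0$. Inequalities (11), (15) and (16) give
$$\begin{aligned}\mathbb E_lV^+&\le V-p\rho\big(\tfrac1{20}-\tfrac1{80}-\tfrac1{32}\big)S-\tfrac{p\rho}\sigma\big(\tfrac3{80}-\tfrac1{40}\big)B\\&=V-\frac{p\rho}{80\sigma}\Big(B+\frac\sigma2S\Big).\end{aligned}\tag{18}$$
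By (i) and (10), $\sum_l(B_l+S_l+Q_l)<\infty$ almost surely. From (4)–(7) we have $|M^+-M|\le B+\frac\sigma2S+\frac Q{2\rho}$. Hence $M_l$ converges almost surely, and so does $F(x^l)=M_l+B_l-\frac\sigma2S_l$.

**b)** In both cases $\sum_lS_l<\infty$ almost surely. At least $b$ of the points $x_i^{l-1}$ equal $x^{l-1}$, so $S_l\ge p\|x^l-x^{l-1}\|^2$.

**c)** Fix an outcome with $S_l\to0$, and let $x^{l_k}\to x^*$. Then $x_i^{l_k-1}\to x^*$ for every $i$. The map $\partial h$ is locally bounded and has a closed graph. Along a further subsequence, therefore, $y_i^{l_k-1}\to y_i^*\in\partial h(x^*)$ for every $i$. The average $y^*$ of these limits also lies in $\partial h(x^*)$. Passing to the limit in $v^{l_k-1}-\rho x^{l_k}\in\partial g(x^{l_k})$ gives $y^*-\operatorname{avg}_i\nabla f_i(x^*)\in\partial g(x^*)$. Thus $x^*$ is critical.

**d)** By (17), $M\le F(z)+\sigma\|z-x\|^2+\sigma S$ for all $z$. Hence
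$$\Gamma(x)\le F(x)-M+\sigma S=B+\tfrac\sigma2S.$$
At $l=1$ we have $U=0$ and $M=F(x^0)-D(x^0,v^0)$, so
$$V_1=(1-\theta)(F(x^0)-F_*)+(\Lambda+\theta)D(x^0,v^0).$$
Since $\Lambda+\theta\le3\sigma/\rho$, the bound follows from (18) and (i).

Finally, suppose that (2) holds and $\rho\ge640\rho_*$. If $\rho>L$, then (I) holds. Otherwise $8Lb/n\le\rho\le L$ and $n\rho^3\ge640L\max\{\rho,\mu\}^2\ge160L\sigma^2$, so (II) holds. □

### 2.3. Sharpness of the conditions on $\rho$

We now show that both terms of (3) are needed, even without a regularizer.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le b\le n$, $L>0$, $0\le\mu\le L$, $0<\rho\le c\rho_*$ and $0<\varepsilon<1$. Then there are a starting point and an instance of (1) with*
$$g=h=0,\qquad m\le n+1,\qquad f_i\in C^\infty,\qquad-\mu I\preceq\nabla^2f_i\preceq LI,\qquad F_*>-\infty,$$
*such that, with probability at least $1-\varepsilon$,*
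$$F(x^l)\to+\infty\quad\text{and}\quad\sum_l\|x^l-x^{l-1}\|^2=\infty .$$

The construction borrows the picture of a Brownian ratchet (Reimann, 2002). One coordinate slides down a slope, which makes the stored gradients out of date. Refreshing component $j$ then kicks coordinate $j$ up a staircase, whose shape keeps it from sliding back. The $n$ staircases together gain more height than the slope loses.

*Proof.* Dividing the $f_i$, $L$, $\mu$ and $\rho$ by $\rho$ leaves the iterates unchanged. We therefore assume $\rho=1$, so that $x^{l+1}=v^l$. We keep the notation of the previous proof and take $c\le1/7$.

**Case $pL\ge7$.** Let $f_i(x)=Lx^2/2$ on $\mathbb R$ and $x^0=1$. Then $|x^1|=L-1\ge2$, and for $l\ge1$,
$$x^{l+1}=x^l-\frac{L-1}n\sum_{i\in s_l}(x^l-x_i^{l-1}).$$
Suppose that $|x^l|\ge2|x^k|$ for all $k<l$. Each term of the sum then has the sign of $x^l$ and modulus at least $|x^l|/2$. Since $p(L-1)\ge6$, we get $|x^{l+1}|\ge2|x^l|$. By induction, the iterates diverge geometrically on every outcome.

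**Case $pL<7$.** Now $1\le c\rho_*$ forces $L\mu^2\ge n/c^3$. As $\mu\le L<7n$, we have $\mu^2\ge1/(7c^3)$ and $n>\mu/7$.

*Step 1: an instance that is unbounded below.* Fix two $C^\infty$ functions on $\mathbb R$:

- a $1$-periodic function $w\ge0$ that vanishes on $[0,\frac34]$ and has $\int_0^1w=2$;
- a non-decreasing function $\vartheta$ that is constant on $[\frac12,1]$ and satisfies $\vartheta(z+1)=\vartheta(z)+1$.

Let $C_0=\|w'\|_\infty+3$, so that $w\le C_0$. Below, $C$ and $C_1$ denote positive constants depending only on $w$ and $\vartheta$, and $C$ may change from line to line. Set
$$R=\min\Big\{\frac\mu{28C_0},(18n)^{1/3}\Big\},\qquad\kappa=\frac{18n}{R^2},\qquad K=\sqrt{\kappa R},\qquad d=\frac{3n}K.$$
By taking $c$ small, we can make $R$ exceed any given absolute constant. Depending on which term attains the minimum, either $\kappa\le18(28C_0)^2c^3L$ or $\kappa=R$. Thus, for small $c$,
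$$\kappa\le\frac L2,\qquad pRC_0\le\frac14,\qquad\frac{R^2}n\le\frac{18}R=\frac{K^2}n,\qquad d^2=\frac{nR}2.\tag{19}$$

Let $\beta=R(w-1)$. For $x=(t,z_1,\dots,z_n)$, define
$$F_0(x)=-d\,t+\sum_{j=1}^n\int_0^{z_j}\beta,\qquad q_i(x)=\frac\kappa2z_i^2-Ktz_i,\qquad\bar q=\operatorname{avg}_iq_i .$$
We first run SDCA from $x^0=0$ on the components $F_0+q_i-\bar q$, whose average is $F_0$. Here $\operatorname{avg}_ie_i=-\nabla F_0(x)$. The sampling bounds (6) remain valid, also coordinate by coordinate.

*Step 2: the distance to the stored points.* Let $a_i$ be $K/n$ times the $t$-coordinate of $x-x_i$, and let $a_{ij}$ be the $z_j$-coordinate of $x-x_i$. Define $e_{i0}$ and $e_{ij}$ from $e_i$ in the same way. Differentiating the components gives
$$e_{i0}=a_i+\frac{18}R\big(a_{ii}-\operatorname{avg}_ja_{ij}\big),\qquad e_{ij}=nk_j\mathbf 1_{i=j}+e'_{ij},$$
where
$$k_j=a_j-\frac{18}{R^2}a_{jj},\qquad e'_{ij}=\Big(1+\frac{18}{R^2}\Big)a_{ij}-a_i-\beta(z_j)+\beta(z_j-a_{ij}).$$
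Put
$$X=1+\operatorname{avg}_ia_i^2+R^{-2}\big(\operatorname{avg}_ia_{ii}^2+\operatorname{avg}_{i,j}a_{ij}^2\big).$$
Since $|\beta|\le CR$ and $R^2\le Cn$,
$$\operatorname{avg}_ie_{i0}^2+\operatorname{avg}_jk_j^2\le CX,\qquad\operatorname{avg}_{i,j}(e'_{ij})^2\le CR^2X,\qquad\operatorname{avg}_{i,j}e_{ij}^2\le CnX.\tag{20}$$

Each $a\in\{a_i,a_{ij}\}$ evolves as
$$a^+=a-\mathbf 1_{i\in s_l}\,a-p\gamma+\xi,\qquad\mathbb E_l\xi=0.\tag{21}$$
For $a_i$ we have $\gamma=-3$ and $\xi=\xi_0$. For $a_{ij}$ we have $\gamma=\beta(z_j)$ and $\xi=\xi_j$. Here $\xi_j$, $0\le j\le n$, is the centered version of $\frac1n\sum_{i'\in s_l}e_{i'j}$. By (6) and (20),
$$\mathbb E_l\xi_0^2\le CpX/n,\qquad\operatorname{avg}_j\mathbb E_l\xi_j^2\le CpX.$$

By (9), the squared conditional mean of $a^+$ is at most $\frac{(1-p)^2}{1-p/4}a^2+4p\gamma^2$, and its conditional variance is at most $\frac32p(1-p)a^2+3\mathbb E_l\xi^2$. The two coefficients of $a^2$ add up to at most $(1-p)(1+\frac{3p}4)\le1-\frac p4$. Hence
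$$\mathbb E_l(a^+)^2\le(1-\tfrac p4)a^2+4p\gamma^2+3\mathbb E_l\xi^2.$$
We sum these inequalities with the weights that define $X$. For $R$ large enough,
$$\mathbb E_lX^+\le\Big(1-\frac p4+\frac{Cp}n+\frac{Cp}{R^2}\Big)X+Cp\le\Big(1-\frac p8\Big)X+Cp.\tag{22}$$

*Step 3: upward drift.* As $\operatorname{avg}_ie'_{ij}=-\beta(z_j)-k_j$, we can write
$$z_j^+=z_j-pRw(z_j)-p(k_j-R)+\xi_j'+k_j\mathbf 1_{j\in s_l},$$
where $\mathbb E_l\xi'_j=0$ and $\mathbb E_l(\xi'_j)^2\le\frac pn\operatorname{avg}_i(e'_{ij})^2$. We examine the effect on $\vartheta$ of the four increments, in this order.

- If $w(z_j)\ne0$, then $z_j\in(\frac34,1)$ modulo $1$. Since $0\le pRw\le\frac14$, the first increment leaves $\vartheta$ unchanged.
- As $\vartheta$ is non-decreasing and Lipschitz, the second lowers it by at most $Cp\max\{k_j-R,0\}\le Cpk_j^2/R$.
- The point reached so far is $\mathcal F_l$-measurable. By Taylor's formula, the third increment lowers the conditional mean of $\vartheta$ by at most $C\,\mathbb E_l(\xi_j')^2$.
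- For all real $z$ and $k$, we have $\vartheta(z+k)\ge\vartheta(z)+\lfloor k\rfloor\ge\vartheta(z)+k-1$. So the fourth contributes at least $p(k_j-1)$ in conditional mean.

Let $\Theta=\operatorname{avg}_j\vartheta(z_j)$ and $\bar a=\operatorname{avg}_ia_i$. Note that $\operatorname{avg}_jk_j\ge\bar a-18X/R$. Using (19)–(21), we obtain
$$\mathbb E_l\Theta^+\ge\Theta+p(\bar a-1)-C_1pX/R,\qquad\mathbb E_l\bar a^+=(1-p)\bar a+3p.$$
By (22), the variable $Z=\Theta+\bar a-8C_1X/R$ then satisfies, for $R$ large enough,
$$\mathbb E_lZ^+\ge Z+2p-Cp/R\ge Z+p.\tag{23}$$

*Step 4: almost sure growth.* By (6) and (20), there is a deterministic $N\ge1$, depending on the instance, such that on every outcome
$$X^+\le NX,\qquad|Z^+-Z|+|t^+-t|\le NX.$$
Choose $\nu\in(0,1]$ with $N^\nu(1-p/8)<1$. From (22),
$$\mathbb E_l(X^+)^{1+\nu}\le N^\nu(1-\tfrac p8)X^{1+\nu}+CpN^\nu X^\nu .$$
The right-hand side is at most $\gamma'X^{1+\nu}+N'$ for some constants $\gamma'<1$ and $N'$. Hence $\sup_l\mathbb EX_l^{1+\nu}<\infty$, and (ii) applies to the centered increments of $Z$ and $t$. With (23) and $\mathbb E_lt^+=t+pd$, this gives almost surely
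$$\liminf_l Z_l/l\ge p,\qquad t_l/l\to pd.$$
The difference $Z-\Theta\le\sqrt X-8C_1X/R$ is bounded above. Also $\int_0^z\beta-R\vartheta(z)$ is periodic, so $F_0-(nR\Theta-d\,t)$ is bounded. Consequently
$$\liminf_l\frac{F_0(x^l)}l\ge p(nR-d^2)=\frac{pnR}2>0\quad\text{almost surely}.\tag{24}$$

*Step 5: making the objective bounded below.* By (24), there is a number $J$ such that the event $\Omega_0=\{F_0(x^l)>-J\text{ for all }l\ge0\}$ has probability at least $1-\varepsilon$. The gradient of $F_0$ is bounded. Choose $\chi\in C^\infty(\mathbb R)$ that equals the identity on $[-J,\infty)$, is constant near $-\infty$, and satisfies
$$0\le\chi'\le1,\qquad0\le\chi''\le R/\sup\|\nabla F_0\|^2 .$$
Set $f_i=\chi\circ F_0+q_i-\bar q$. Then $F=\chi\circ F_0$ is bounded below.

On $\Omega_0$, induction shows that SDCA with the same batches produces the same iterates as before. There (24) gives $F(x^l)\to+\infty$ at a linear rate. Since $F$ is Lipschitz, the steps cannot tend to zero.

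It remains to check the Hessians. The function $q_i+\frac R2t^2=\frac\kappa2(z_i-Kt/\kappa)^2$ is convex and its Hessian has trace $\kappa+R$. Hence $-RI\preceq\nabla^2q_i\preceq(\kappa+R)I$. Moreover, for large $R$,
$$\|\nabla^2\bar q\|\le\frac\kappa n+\frac K{\sqrt n}\le R,\qquad\|\nabla^2(\chi\circ F_0)\|\le R\|w'\|_\infty+R.$$
The eigenvalues of $\nabla^2f_i$ therefore lie in $[-C_0R,\ \kappa+C_0R]\subset[-\mu,L]$. □

When (2) is dropped, condition (I) is optimal within a factor of two for every batch size. For $b=n$ it is exact, and it reduces to the classical step bound $2/L$.

**Proposition 3.** *For all $1\le b\le n$ and $0<\rho\le L/2$, there are an instance of (1) on $\mathbb R$ and a rule for selecting $y^l$ such that statement b) of Theorem 1 fails almost surely.*

*Proof.* Take $f_i(x)=\rho x^2$. Let $g$ be continuous with slope $(n-1)\rho k$ on $(k,k+1)$, for each $k\in\mathbb Z$. Let $h=g+\pi$, where $\pi$ interpolates $\rho x^2$ linearly between consecutive integers. Then $g$ and $h$ are convex, and $F\ge-\rho/4$. Start at $x^0=0$, and let $y^l$ be the right derivative of $h$ at $x^l$.

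An entry $v_i$ computed at the integer $k$ equals $\rho(nk+1)$. Also
$$\partial G(k+1)=[\rho(nk+1),\ \rho(nk+n)].$$
If $j$ stored points equal $k+1$ and the others equal $k$, then $v=\rho(nk+1+j)$. So $P(v)=k+1$ for $0\le j<n$, and $P(v)=k+2$ for $j=n$. The iterate thus waits at each positive integer until every component has been refreshed, and then moves by $1$. Almost surely this happens infinitely often. □

## 3. Application to Group Variable Selection in Multiclass Logistic Regression

We return to the model of Le Thi et al. (2017). The data are feature vectors $\zeta_i$ with labels $c_i$. The variable is $x=(W,\omega)$, where $W$ has one row per feature and one column per class, and $\omega$ holds the intercepts. The losses are
$$f_i(W,\omega)=\log\sum_k\exp\big(\omega_k+W_{:,k}^T\zeta_i\big)-\omega_{c_i}-W_{:,c_i}^T\zeta_i .$$
The Hessian of the log-sum-exp function has its eigenvalues in $[0,\frac12]$. Hence each $f_i$ is convex, and we may take $L=\frac12\max_i(1+\|\zeta_i\|^2)$.

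Rows are selected by the penalty $\lambda\sum_j\eta(\|W_{j,:}\|_2)$. We assume that $\eta$ is concave and non-decreasing on $[0,\infty)$, that $\eta(0)=0$, and that $\eta'$ is $\ell$-Lipschitz. The penalty equals $g-h$ with
$$g=\lambda\eta'(0)\sum_j\|W_{j,:}\|_2,\qquad h=\lambda\sum_j\tilde\eta(\|W_{j,:}\|_2),\qquad\tilde\eta(t)=\eta'(0)t-\eta(t).$$
Both $\tilde\eta(t)$ and $\ell t^2/2-\tilde\eta(t)$ are convex and non-decreasing on $[0,\infty)$. Therefore $h$ and $\frac{\lambda\ell}2\|\cdot\|^2-h$ are convex, and (2) holds with $\mu=\lambda\ell$ whenever $\lambda\ell\le L$. This covers SCAD, MCP and the exponential penalty $\eta(t)=1-e^{-\alpha t}$, for which $\ell=\alpha^2$. For every $\rho$, the map $P$ is computed explicitly by soft thresholding of the rows.

**Corollary 4.** *For the exponential penalty with $\lambda\alpha^2\le L$, statements a)–c) of Theorem 1 hold whenever*
$$\rho\ge\max\Big\{\frac{8Lb}n,\ \frac{640L}n,\ \Big(\frac{640L\lambda^2\alpha^4}n\Big)^{1/3}\Big\}.$$

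*Proof.* We have $F\ge0$. If $\rho>L$, then (I) holds. Otherwise $n\rho^3\ge640L\max\{\rho,\lambda\alpha^2\}^2$, which gives (II). □

For example, take $n=10^6$, $b=100$ and $\lambda\alpha^2\le10^{-3}L$. Then $\rho=10^{-3}L$ is admissible. The step size is a thousand times larger than the earlier theorem allows, at the same cost per iteration.

## 4. Conclusions

The almost sure convergence of SDCA does not require its models to be upper bounds. Under the curvature condition (2), the smallest safe proximal parameter has order $\max\{Lb/n,(L\mu^2/n)^{1/3}\}$, for every batch size and with a non-smooth convex term allowed. Below this order the algorithm can climb forever on an objective that is bounded below. For arbitrary DC regularizers, the threshold lies between $L/2$ and $\frac L2(1+\sqrt{1-b/n})$.

We have not optimized the absolute constants. Penalties with a non-differentiable concave part, such as capped-$\ell_1$, are covered only by condition (I). Whether their particular structure permits a smaller order of $\rho$ remains open.
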